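\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\anorm}[1]{\lVert#1\rVert_{\mathrm{abs}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Which Norms Admit Approximate Nearest Neighbors\\ in Limited Space?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indyk and Wagner showed that a Euclidean data set can be stored in fewer bits if the sketch only has to name an approximate nearest neighbor of a query, and need not estimate distances. We determine which norms admit small sketches of this kind, up to polylogarithmic factors in the size and the approximation. Our main result is a lower bound that applies to every norm on $\R^d$, normalized to lie between $\ell_\infty$ and $\ell_1$. If $n\geq2$ points, with integer coordinates in a large enough polynomial range, can be sketched with approximation $c$ and $s$ bits per point, then the norm embeds with distortion $O(cs\log d)$ into an \emph{absolute} norm (one that ignores the signs of the coordinates) of dimension $2^{O(s)}d^{O(1)}$. Conversely, such an embedding with distortion $D$ and dimension $N$ yields approximation $O(D\log^2n)$ with $\polylog(ndN)$ bits per point.

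We also show that among the Schatten $p$-norms of $m\times m$ matrices, with $p$ fixed, only the Euclidean one has sketches with polylogarithmic approximation and polylogarithmically many bits per point. For $p>2$ the number of bits per point is $\Omega\big((m^{1/2-1/p}/c)^{p/(p-1)}\big)$, which is $\Omega(\sqrt m/c)$ for the spectral norm. This is tight up to polylogarithmic factors once $c$ exceeds a constant multiple of $\log^2n$. For the nuclear norm we prove a lower bound of $\Omega(m^{1/3}/c^{2/3})$ bits per point.
\end{abstract}

\section{Introduction}

A \emph{nearest neighbor sketch} is a bit string that replaces a set $X$ of $n$ points in a $d$-dimensional normed space. From the sketch and a new point $y$, one must be able to name a point of $X$ that is at most $c$ times farther from $y$ than the closest one. The points themselves are no longer available, and the goal is to make the sketch short.

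Indyk and Wagner~\cite{IW18} studied this problem for the Euclidean norm. For coordinates in $\{-\Phi,\ldots,\Phi\}$ and any constant $c>1$, their sketch takes $O(\log n+\log\log\Phi)$ bits per point, apart from the description of its random choices. They also proved that estimating the distances from $y$ takes $\Omega(\log\Phi)$ bits per point. Naming a neighbor is therefore easier than measuring how far it is.

This separation leaves open how far their result extends. For distance estimation the picture is known. Andoni, Krauthgamer and Razenshteyn~\cite{AKR18} proved that a norm with $s$-bit distance sketches of approximation $c$ embeds into $\ell_1$ with distortion $O(cs\log d)$. But their theorem does not constrain nearest neighbor sketches, and its conclusion is false for them. Herold et al.~\cite{HNS25} and White and Zhang~\cite{WZ26} gave nearest neighbor sketches for $\ell_p$ and $\ell_\infty$ whose size depends only logarithmically on $d$, although estimating a single distance in $\ell_p$ takes $\Omega(d^{1-2/p})$ bits for $p>2$~\cite{BJKS04}. One might even hope that every norm has small nearest neighbor sketches. We know of no earlier lower bound that rules this out. Table~\ref{tbl} places our bounds next to the earlier ones.

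\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
 & Norm & Approximation & Bits per point\\
\hline
\cite{IW18} & $\ell_2$, $d\leq n$ & $1+\epsilon$ & $O(\log n)$\\
\cite{HNS25} & $\ell_p$, $p<\infty$ & $1+\epsilon$ & $\tilde O(n)$; $\tilde O(1)$ for $p=1,2$\\
\cite{WZ26} & $\ell_\infty$ & $3$ & $\tilde O(n)$\\
\hline
This paper & any norm & $\tilde O(1)$ & $\tilde O(1)$ iff Corollary~\ref{cor:char}(c) holds\\
 & Schatten, $p>2$ & $\tilde O(1)$ & $\tilde\Theta(m^{(p-2)/(2p-2)})$\\
 & spectral & $\tilde O(1)$ & $\tilde\Theta(\sqrt m)$\\
 & Schatten, $p<2$ & $\tilde O(1)$ & $\tilde\Omega(m^{(2-p)/(2+p)})$\\
\hline
\end{tabular}
\caption{Nearest neighbor sketches. Here $p$ and $\epsilon$ are fixed, $\Phi$ is a large enough polynomial in $nd$, and tildes hide $\polylog(nd)$ factors. Matrices are $m\times m$, so $d=m^2$. Our Schatten upper bounds need approximation at least a constant multiple of $\log^2n$.}
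\label{tbl}
\end{table}

\paragraph{Our results}
A norm is \emph{absolute} if its value is unchanged when the sign of any coordinate is flipped. We show that embedding into an absolute norm is essentially the only way to obtain a nearest neighbor sketch. Throughout, norms on $\R^d$ are normalized to lie between $\ell_\infty$ and $\ell_1$, embeddings are linear, $c,s\geq1$, and $C_0$ is an absolute constant. The lower bounds hold for one query, success probability $2/3$ and free public randomness. Section~\ref{sec:formal} gives the model in full.

\begin{theorem}\label{thm:main}
Suppose that for some $n\geq2$ and $\Phi\geq C_0cnd^3$, a norm on $\R^d$ has a $c$-approximate nearest neighbor sketch with $s$ bits per point. Then the norm embeds
\begin{enumerate}
\item into an absolute norm of dimension $2^{O(s)}d^{O(1)}$, with distortion $O(cs\log d)$;
\item into $L_1$, with distortion $c\,2^{O(s)}\log d$.
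\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:embed}. The second part limits the reach of the bound of~\cite{IW18} in its exact form. If a norm has constant approximation with $O(\log n+\log\log\Phi)$ bits per point for all $n$ and $\Phi$, then it embeds into $L_1$ with distortion $\polylog(d)$. Likewise, for fixed $p>2$ the space $\ell_p^d$ needs $\Omega(\log d)$ bits per point at constant approximation, since its distortion in $L_1$ is $\Omega(d^{1/2-1/p})$. The first part has the following converse, proved in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:upper}
If a norm on $\R^d$ embeds with distortion $D$ into an absolute norm of dimension $N$, then for all $n\geq 2$ and $\Phi$ it has an $O(D\log^2n)$-approximate nearest neighbor sketch with $O(\log^5n\cdot\log(Nd\Phi))$ bits per point.
\end{theorem}

The two theorems combine into a characterization. It shows in particular that data sets of two points already decide the matter.

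\begin{corollary}\label{cor:char}
For a family of norms on spaces $\R^d$, the following are equivalent.
\begin{enumerate}
\item[(a)] For all $n$ and $\Phi$, there are nearest neighbor sketches with approximation $\polylog(nd)$ and $\polylog(nd\Phi)$ bits per point.
\item[(b)] There are such sketches for $n=2$ and $\Phi=d^4$.
\item[(c)] The norms embed with distortion $\polylog(d)$ into absolute norms of dimension $2^{\polylog(d)}$.
\end{enumerate}
\end{corollary}

Natural norms fail these conditions. The Schatten $p$-norm of a matrix is the $\ell_p$ norm of its singular values. The cases $p=1,2,\infty$ are the nuclear, Frobenius and spectral norms. In Section~\ref{sec:schatten} we prove a polynomial lower bound for every $p\neq2$, and find the exact exponent for $p>2$.

\begin{theorem}\label{thm:schatten}
Consider the Schatten $p$-norm on $m\times m$ matrices. Let $D_p=m^{|1/2-1/p|}$ and $1/p+1/p'=1$. For every $n\geq2$ and $\Phi\geq C_0cnm^6$, a $c$-approximate nearest neighbor sketch with $s$ bits per point satisfies
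\[
s=\Omega\big((D_p/c)^{p'}\big)\quad\text{if }2<p\leq\infty,
\qquad\quad
s=\Omega\big((D_p/c)^{2p/(p+2)}\big)\quad\text{if }1\leq p<2.
\]
Conversely, there is a constant $C$ such that for $2<p\leq\infty$ and $C\log^2n\leq c\leq D_p$, approximation $c$ is achievable with
\[
O\Big(\log^9n\cdot\big((D_p/c)^{p'}+\log(m\Phi)\big)\Big)\;\;\text{bits per point.}
\]
All implied constants are absolute.
\end{theorem}

For constant $n$, the bounds for $p>2$ match up to a constant factor and an additive logarithm. For example, deciding which of two matrices is closer to a query in the spectral norm, with a large constant approximation and polynomial $\Phi$, takes $\Theta(\sqrt m)$ bits. Estimating the distance takes $\Omega(m)$ bits even for diagonal matrices~\cite{BJKS04}. For $p<2$ we do not have a matching upper bound. All of our results concern space only, and we make no claim about running time.

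\paragraph{Related work}
Theorem~\ref{thm:main} is modeled on the theorem of~\cite{AKR18}, which is the closest earlier result. Their proof passes through an embedding into Hilbert space, which need not exist in our setting, as $\ell_\infty$ shows. Nearly tight bounds are known for estimating Schatten norms from linear sketches~\cite{LW16,Yan26}. These concern a harder task in a more restricted model, so they give no lower bound here. On the geometric side, it is classical that Schatten classes lack unconditional structure~\cite{GL74,Pis78}, and that some spaces embed well into an absolute norm only in exponential dimension~\cite{FJS91}. Theorem~\ref{thm:main} shows that obstructions of this kind apply to arbitrary encodings of the data.

\paragraph{Our techniques}
The hard instance is the configuration that~\cite{IW18} single out as the obstacle to answering new queries: a well-separated pair of points, whose position is too expensive to store, with the query next to it. We take the pair to be $z\pm x$, where $z$ is uniform in a large torus, and the query to be $z\pm x+e$ for a short vector $e$. A sketch with $s$ bits per point leaves Bob, who holds the query, with $2^{O(s)}$ possible rules for guessing the sign.

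The Fourier frequencies of these rules are linear functionals, and we use them as coordinates. They form a single pool that does not depend on $x$. By Bernstein's inequality, a $2^{-O(s)}$ fraction of the pool must be large on $x$ and also survive the noise $e$. We take $e$ to be a compound Poisson sum of arbitrary short vectors. The minimax theorem then gives, for each $x$, a weighting of the pool under which $x$ is long and no unit vector is much longer. The maximum of the resulting weighted $\ell_1$ norms is the absolute norm we want. Fourier analysis has been used before to extract linear maps from uniform embeddings~\cite{AMM85} and from multiparty protocols~\cite{HLY19}, and our minimax step plays the role that Nikishin's theorem~\cite{Nik72} plays in~\cite{AKR18}. The new point is that the weighting may depend on $x$, while the pool and the bound on the weights do not.

For Schatten norms with $p>2$ we hide a low-rank matrix in Gaussian noise, as~\cite{LW16} do for linear sketches. Here the right rank turns out to be the length of the message. The matching upper bound encodes all the large singular directions of a dual certificate in one random rank-one functional, and the small ones in a shifted Gaussian.

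The converse, Theorem~\ref{thm:upper}, adapts known ideas. It combines Indyk's search tree with overlapping children~\cite{Ind01} with the importance sampling of coordinates used in~\cite{HNS25}.

\section{Formal Problem Statement}\label{sec:formal}

Let $d\geq2$. We write $|u|_1$, $|u|$ and $|u|_\infty$ for the $\ell_1$, Euclidean and maximum norms of the entries of a vector or matrix, and $\ip\cdot\cdot$ for the entrywise inner product. The norm under study is $\norm\cdot$, and we assume
\begin{equation}\label{eq:normalized}
|u|_\infty\leq\norm u\leq|u|_1\qquad\text{for all }u\in\R^d.
\end{equation}
Every norm has this form in an Auerbach basis, and Schatten norms have it in the standard basis. An \emph{embedding with distortion $D$} into a norm $\norm\cdot'$ is a linear map $J$ with $\norm u\leq\norm{Ju}'\leq D\norm u$ for all $u$. By~\eqref{eq:normalized}, every norm embeds into the absolute norm $\ell_\infty^d$ with distortion $d$.

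\paragraph{Problem -- Nearest neighbor sketching:}
We use the one-way communication model of~\cite{IW18}, with the norm known to both parties. Alice holds distinct points $x_1,\ldots,x_n\in\{-\Phi,\ldots,\Phi\}^d$, and Bob holds a point $y$ of the same grid. Alice sends a string of $\lfloor sn\rfloor$ bits. Bob outputs an index $i$, and for every input we require
\[
\Pr\Big[\norm{y-x_i}\leq c\cdot\min_j\norm{y-x_j}\Big]\geq2/3.
\]
Our lower bounds allow public randomness. Our upper bounds use only private randomness.

\section{Basic Tools}\label{sec:tools}

This section states two lemmas on which the rest of the paper builds. Their proofs use standard arguments and appear in Appendix~\ref{sec:deferred}.

\paragraph{A pair at an unknown position}
Let $L=800d^2$ and $\T=\R^d/L\Z^d$. Call $x\in\R^d$ \emph{admissible} if $\norm x\geq1$ and $|x|_\infty\leq d$. In particular, unit vectors are admissible. In the next lemma, $A$ is Alice's message about the pair $z\pm x$, and $B_j$ is Bob's rule upon message $j$.

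\begin{lemma}\label{lem:pair}
Under the hypothesis of Theorem~\ref{thm:main}, there are an integer $t=O(s)$ with $t\geq9$, and a finitely supported distribution over tuples of measurable functions
\[
A:\T\times\R^d\to\{1,\ldots,2^t\},\qquad B_1,\ldots,B_{2^t}:\T\to\{\pm1\},
\]
with the following property. For every admissible $x$, every $e$ with $\norm e\leq1/(2c)$, and every $b\in\{\pm1\}$,
\[
\Pr\big[B_{A(z,x)}(z+bx+e)=b\big]\geq0.99,
\]
where the probability is over the functions and an independent uniform $z\in\T$.
\end{lemma}

\paragraph{Pools of functionals}
Let $K,W\geq1$ and $\kappa=1/200$. A probability measure $\mu$ on $\R^d$ is a \emph{$(K,W)$-pool} for the norm if, for every $x$ with $\norm x=1$, there is a nonnegative measure $\nu_x\leq K\mu$ such that
\begin{equation}\label{eq:pool}
\nu_x\big\{\xi:|\ip\xi x|\geq\tfrac12\big\}\geq\kappa
\qquad\text{and}\qquad
\int|\ip\xi u|\,d\nu_x(\xi)\leq W\norm u\quad\text{for all }u.
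\end{equation}

\begin{lemma}\label{lem:pool}
A norm with a $(K,W)$-pool embeds with distortion $O(W)$ into an absolute norm of dimension $(KWd)^{O(1)}$, and with distortion $O(KW)$ into $L_1$.
\end{lemma}

\section{From Sketches to Embeddings}\label{sec:embed}

In this section we build a pool out of Bob's rules and deduce Theorem~\ref{thm:main}. Take $t$, $A$ and $B_j$ from Lemma~\ref{lem:pair}. The characters of $\T$ are $z\mapsto\exp(\mathrm i\ip\xi z)$ for $\xi\in\Gamma:=(2\pi/L)\Z^d$. Define
\[
\mu(\xi)=2^{-t}\sum_{j=1}^{2^t}\E|\widehat{B_j}(\xi)|^2\quad(\xi\in\Gamma),
\qquad\quad K=400\cdot2^t.
\]
By Parseval's identity, $\mu$ is a probability measure on $\Gamma$.

\begin{lemma}\label{lem:fourier}
Let $x$ be admissible. Let $e$ be a random vector with $\Pr[\norm e\leq1/(2c)]\geq0.9$, and put $\chi(\xi)=\E\exp(\mathrm i\ip\xi e)$. Then the set
\[
S=\big\{\xi\in\Gamma:\ |\ip\xi x|\geq1/2\ \text{ and }\ |\chi(\xi)|\geq1/K\big\}
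\]
satisfies $\mu(S)\geq1/K$.
\end{lemma}
\begin{proof}
Draw $e$ independently of $z$ and of the functions, and for $\tau\in\R$ let
\[
h(\tau)=\E\,B_{A(z,x)}(z+\tau x+e).
\]
Then $|h|\leq1$ everywhere. By Lemma~\ref{lem:pair}, $h(1)\geq0.78$ and $h(-1)\leq-0.78$. Let $A_j:\T\to\{0,1\}$ be the indicator of $A(z,x)=j$. Parseval's identity gives
\begin{equation}\label{eq:series}
h(\tau)=\sum_{\xi\in\Gamma}\alpha(\xi)\chi(\xi)\exp(\mathrm i\tau\ip\xi x),
\qquad
\alpha(\xi)=\E\sum_j\overline{\widehat{A_j}(\xi)}\,\widehat{B_j}(\xi).
\end{equation}
The supports of the $A_j$ partition $\T$, so $\sum_j\sum_\xi|\widehat{A_j}(\xi)|^2=1$. By Cauchy--Schwarz, every $S'\subset\Gamma$ satisfies
\[
\sum_{\xi\in S'}|\alpha(\xi)|\leq\sqrt{2^t\mu(S')}.
\]
In particular, \eqref{eq:series} converges absolutely.

Suppose that $\mu(S)<1/K$. Then the terms of~\eqref{eq:series} with $\xi\in S$ have total absolute value at most $\sqrt{2^t/K}=1/20$. The terms with $|\chi(\xi)|<1/K$ have total absolute value at most $\sqrt{2^t}/K\leq1/20$. Let $h_0$ be the sum of the remaining terms. Then $|h-h_0|\leq0.1$ on $\R$, so
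\[
\sup|h_0|\leq1.1\qquad\text{and}\qquad|h_0(1)-h_0(-1)|\geq1.36.
\]
All frequencies of $h_0$ lie in $[-1/2,1/2]$, so $h_0$ extends to an entire function of exponential type at most $1/2$. Bernstein's inequality~\cite[Chapter 11]{Boa54} states that such a function, if bounded on $\R$, satisfies $\sup_\R|h_0'|\leq\frac12\sup_\R|h_0|$. Hence $|h_0(1)-h_0(-1)|\leq1.1$, a contradiction.
\end{proof}

The set $S$ depends on the noise. The next lemma finds one weighting that is good in all directions at once.

\begin{lemma}\label{lem:weak}
Let $W_0=40c\ln K$. For every unit vector $x$ there is a probability measure $w_x\leq K\mu$, supported on $\{\xi:|\ip\xi x|\geq1/2\}$, such that
\begin{equation}\label{eq:weak}
\lambda\cdot w_x\{\xi:|\ip\xi u|>\lambda\}\leq W_0\qquad\text{for all }\lambda>0\text{ and }\norm u\leq1.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the set of probability measures $w\leq K\mu$ with the stated support. It is convex. It is compact in $\ell_1(\Gamma)$, being closed and dominated by a summable sequence. Each constraint in~\eqref{eq:weak} is closed, so it suffices to satisfy finitely many of them, say those given by $(u_1,\lambda_1),\ldots,(u_k,\lambda_k)$. By the minimax theorem, it is then enough to find, for each probability vector $(\pi_1,\ldots,\pi_k)$, some $w\in\mathcal W$ with
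\begin{equation}\label{eq:mixed}
\sum_j\pi_j\lambda_j\cdot w\{\xi:|\ip\xi{u_j}|>\lambda_j\}\leq W_0.
\end{equation}

Let $P_j$ be Poisson with mean $\pi_j\lambda_j/(20c)$, and let $\theta_{jl}$ be uniform in $[-2,2]$, all independent. Set
\[
e=\sum_{j=1}^k\sum_{l=1}^{P_j}\frac{\theta_{jl}}{\lambda_j}\,u_j.
\]
Since $\E|\theta_{jl}|=1$, we have $\E\norm e\leq1/(20c)$. By Markov's inequality, Lemma~\ref{lem:fourier} applies to $e$. Writing $\operatorname{sinc}(v)=\sin(v)/v$, we have
\[
\chi(\xi)=\exp\Big(-\sum_j\frac{\pi_j\lambda_j}{20c}\big(1-\operatorname{sinc}(2\ip\xi{u_j}/\lambda_j)\big)\Big).
\]
The quantity $1-\operatorname{sinc}(v)$ is nonnegative, and is at least $1/2$ for $|v|\geq2$. So every $\xi$ in the set $S$ of Lemma~\ref{lem:fourier} satisfies
\[
\sum_j\pi_j\lambda_j\cdot\mathbf 1\big[|\ip\xi{u_j}|>\lambda_j\big]\leq40c\ln K.
\]
Let $w$ be $\mu$ conditioned on $S$. It lies in $\mathcal W$ because $\mu(S)\geq1/K$, and it satisfies~\eqref{eq:mixed}.
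\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $\nu_x$ be the restriction of $w_x$ to $\{\xi:|\xi|_\infty\leq2dW_0\}$. Applying~\eqref{eq:weak} to the $d$ standard basis vectors shows that $\nu_x$ has mass at least $1/2$. This gives the first condition in~\eqref{eq:pool}. For a unit vector $u$ we have $|u|_1\leq d$, so $|\ip\xi u|\leq2d^2W_0$ on the support of $\nu_x$. Therefore
\[
\int|\ip\xi u|\,d\nu_x\leq\int_0^{2d^2W_0}\min\{1,W_0/\lambda\}\,d\lambda=W_0\big(1+\ln(2d^2)\big).
\]
Thus $\mu$ is a $(2^{O(s)},O(cs\log d))$-pool. Lemma~\ref{lem:pool} gives the second part of the theorem, and gives the first part when $c\leq d$. When $c>d$, the embedding into $\ell_\infty^d$ proves the first part. \qed

\section{Nearest Neighbor Search in Absolute Norms}\label{sec:upper}

We turn to Theorem~\ref{thm:upper}. Let $J$ be the given embedding into an absolute norm $\anorm\cdot$, and let $\xi_1,\ldots,\xi_N$ be its rows, which we may take to be nonzero. We may assume $D\leq d$, since otherwise we can use $\ell_\infty^d$. Recall that absolute norms are monotone in the absolute values of the coordinates.

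\paragraph{Quantization}
For a grid point $y$, let $Q_j(y)$ be $\ip{\xi_j}y$ rounded down to a multiple of $|\xi_j|_1/(4dD)$. Each $Q_j$ takes $O(dD\Phi)$ values. The vector $(|\xi_j|_1)_j$ is the sum of the entrywise absolute values of the $d$ columns of $J$, so its norm is at most $dD$. Hence $\anorm{Q(y)-Jy}\leq1/4$. Distinct grid points are at distance at least $1$, so the metric $\rho(y,y')=\anorm{Q(y)-Q(y')}$ satisfies
\[
\tfrac12\norm{y-y'}\leq\rho(y,y')\leq\tfrac32D\norm{y-y'}.
\]
It now suffices to find an $O(\log^2n)$-approximate nearest neighbor under $\rho$.

\paragraph{Random tests}
Fix distinct grid points $a,a'$, and let $\Delta=\rho(a,a')$. Take a norming functional of $Q(a)-Q(a')$, and let $\omega_j$ be the absolute values of its entries. Since the norm is absolute, $\sum_j\omega_j|v_j|\leq\anorm v$ for all $v$, with equality for $v=Q(a)-Q(a')$.

A \emph{test} $T$ is drawn as follows. Pick $j$ with probability $\omega_j|Q_j(a)-Q_j(a')|/\Delta$, and a uniform threshold between $Q_j(a)$ and $Q_j(a')$. Let $T(y)=1$ if $Q_j(y)$ is on the same side of the threshold as $Q_j(a')$, and $T(y)=0$ otherwise. As a function on the grid, $T$ can be described in $O(\log(Nd\Phi))$ bits. The function $g(y)=\E\,T(y)$ satisfies $g(a)=0$, $g(a')=1$, and
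\begin{equation}\label{eq:lip}
|g(y)-g(y')|\leq\frac1\Delta\sum_j\omega_j|Q_j(y)-Q_j(y')|\leq\frac{\rho(y,y')}\Delta.
\end{equation}

\paragraph{Tree construction}
Let $\ell=\lceil\log_2n\rceil$ and $k=\ell^2+1$. Each node of the tree corresponds to a set $S$ of data points. The root corresponds to all of them, and singletons are leaves.

If $|S|\geq2$, let $a,a'\in S$ attain the $\rho$-diameter of $S$, and define $g$ as above. Swapping $a$ and $a'$ replaces $g$ by $1-g$, so we may assume that at most half of $S$ has $g<1/2$. Let $n_i=|\{x\in S:g(x)<i/(2k)\}|$. We have $1\leq n_1\leq n_k\leq|S|/2$ and $(1+1/\ell)^{k-1}\geq n$. So some $1\leq i<k$ satisfies $n_{i+1}\leq(1+1/\ell)n_i$. The children of $S$ are
\[
S_0=\{x\in S:g(x)<(i+1)/(2k)\},\qquad S_1=\{x\in S:g(x)\geq i/(2k)\}.
\]
Both are nonempty proper subsets of $S$.

\begin{claim}
The tree has at most $3n$ leaves.
\end{claim}
\begin{proof}
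Let $\psi(v)=(1+1/\ell)^{\log_2v}$. We show by induction that there are at most $|S|\psi(|S|)$ leaves below $S$. Below $S_0$ there are at most $n_{i+1}\psi(|S|/2)\leq n_i\psi(|S|)$. Below $S_1$ there are at most $(|S|-n_i)\psi(|S|)$. Finally, $\psi(n)\leq3$.
\end{proof}

The sketch stores the shape of the tree and the index of the point at each leaf. At each internal node it stores $i$ and $O(k^2\log n)$ independent tests. Its size is $O(n\log^5n\cdot\log(Nd\Phi))$ bits.

\paragraph{Query algorithm.}
Bob starts at the root. At an internal node he computes the average $\tilde g$ of the stored tests on $y$. He moves to $S_0$ if $\tilde g<(2i+1)/(4k)$, and to $S_1$ otherwise. At a leaf he reports the stored index.

\paragraph{Proof of Theorem~\ref{thm:upper}.}
By Hoeffding's inequality and a union bound, with probability at least $2/3$ we have $|\tilde g-g(y)|\leq1/(8k)$ at every internal node. Assume this holds, and let $x^*$ be a nearest neighbor of $y$ under $\rho$.

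If Bob does not report $x^*$, consider the last node $S$ on his path that contains it. He moved to a child that omits $x^*$, so $|g(y)-g(x^*)|\geq1/(8k)$ at this node. By~\eqref{eq:lip}, the diameter of $S$ is at most $8k\rho(y,x^*)$. The reported point lies in $S$, so it is within $(8k+1)\rho(y,x^*)$ of $y$. \qed

\section{Schatten Norms}\label{sec:schatten}

This section proves Theorem~\ref{thm:schatten}. Here $d=m^2$ and $\norm\cdot$ is the Schatten $p$-norm.

For the lower bounds, take $t$, $A$ and $B_j$ from Lemma~\ref{lem:pair}. It suffices to bound $t$ from below. Both claimed bounds are at most $m$, so we may assume that $m$ exceeds a large constant and that $t\leq m/16$.

Let $G$ be an $m\times m$ matrix and let $U,V$ be $m\times t$ matrices, all with independent standard Gaussian entries. The singular values of an $m\times r$ Gaussian matrix, $r\leq m$, lie within $\sqrt r+a$ of $\sqrt m$ except with probability $2\exp(-a^2/2)$~\cite{DS01}. So with probability at least $0.99$, the singular values of $U$ and $V$ lie in $[\sqrt m/2,2\sqrt m]$, those of $G$ are at most $3\sqrt m$, and $|G|^2\geq m^2/2$. On this event,
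\begin{equation}\label{eq:gauss}
\tfrac14mt^{1/p}\leq\norm{UV^\top}\leq4mt^{1/p},\qquad
\norm G\leq3m^{1/2+1/p},\qquad
\norm G\geq\tfrac16m^{1/2+1/p}\ \text{ if }p<2.
\end{equation}
The last bound follows from $|G|^2\leq\norm G^p(3\sqrt m)^{2-p}$.

We will also use the following consequence of rotation invariance. If a matrix $f$ has singular values $f_i$, then $\ip f{UV^\top}$ is distributed as $\sum_i\sum_{l\leq t}f_iU_{il}V_{il}$. Hence
\begin{equation}\label{eq:mgf}
\E\exp\big(\theta\ip f{UV^\top}\big)=\prod_i(1-\theta^2f_i^2)^{-t/2}
\end{equation}
whenever $\theta$ is purely imaginary, or real with $|\theta|\max_if_i<1$.

\subsection{Lower Bound for $p>2$}

We use a low-rank displacement and Gaussian noise:
\[
x=\sigma UV^\top,\quad\sigma=\frac4{mt^{1/p}},\qquad\quad
e=\beta G,\quad\beta=\frac1{6cm^{1/2+1/p}}.
\]
On the event~\eqref{eq:gauss} we have $1\leq\norm x\leq16$, so $x$ is admissible, and $\norm e\leq1/(2c)$.

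Let $F_j(y)=\E_G\,B_j(y+\beta G)$. This function is smooth, and its derivative in direction $u$ is $\beta^{-1}\E_G[B_j(y+\beta G)\ip Gu]$. Thus $|\nabla F_j|\leq1/\beta$ everywhere. By Lemma~\ref{lem:pair},
\begin{equation}\label{eq:advantage}
1\leq\E\big[F_{A(z,x)}(z+x)-F_{A(z,x)}(z-x)\big]
\leq\int_{-1}^1\E\max_j\ip{\nabla F_j(z+\tau x)}x\,d\tau.
\end{equation}
This is where the unknown position is used. For each $\tau$, the point $z+\tau x$ is uniform in $\T$ whatever $x$ is. So the $2^t$ gradients in~\eqref{eq:advantage} are jointly independent of $x$.

For a fixed matrix $f$ with $|f|\leq1$, \eqref{eq:mgf} gives $\E\exp(\frac12\ip f{UV^\top})\leq\exp(t/4)$. By Jensen's inequality, any $2^t$ such matrices $f^{(j)}$ satisfy
\[
\E\max_j\ip{f^{(j)}}{UV^\top}\leq2\ln\big(2^t\exp(t/4)\big)\leq2t.
\]
Substituting in~\eqref{eq:advantage},
\[
1\leq\frac{4t\sigma}\beta=\frac{96\,c\,t^{1/p'}}{D_p}.
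\]
Since $p'\leq2$, this gives $t=\Omega((D_p/c)^{p'})$.

\subsection{Lower Bound for $p<2$}

Now the two roles are exchanged:
\[
x=\sigma G,\quad\sigma=\frac6{m^{1/2+1/p}},\qquad\quad
e=\beta UV^\top,\quad\beta=\frac1{8cmt^{1/p}}.
\]
On the event~\eqref{eq:gauss} we have $1\leq\norm x\leq18$ and $\norm e\leq1/(2c)$. Take $\mu$ and $K$ from Section~\ref{sec:embed}, and note that $K\leq4^t$ because $t\geq9$. By~\eqref{eq:mgf}, the characteristic function of $e$ satisfies $0<\chi(\xi)\leq(1+\beta^2|\xi|^2)^{-t/2}$. So $\chi(\xi)\geq1/K$ implies $|\xi|\leq4/\beta$. Lemma~\ref{lem:fourier} now shows that every admissible $x$ satisfies
\[
\mu\big\{\xi:\ |\xi|\leq4/\beta\ \text{ and }\ |\ip\xi x|\geq1/2\big\}\geq1/K.
\]
We average this over $x$. For a fixed $\xi$ with $|\xi|\leq4/\beta$, the variable $\ip\xi x$ is a centered Gaussian of variance at most $16\sigma^2/\beta^2$. Therefore
\[
0.99\cdot4^{-t}\leq2\exp\Big(-\frac{\beta^2}{128\sigma^2}\Big),
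\qquad\text{where}\quad\frac\beta\sigma=\frac{D_p}{48\,c\,t^{1/p}}.
\]
Hence $t^{1+2/p}=\Omega(D_p^2/c^2)$, which is the claimed bound.

\subsection{Upper Bound for $p>2$}

\begin{lemma}\label{lem:schattenpool}
For $2<p\leq\infty$ and $1\leq c\leq D_p$, the Schatten $p$-norm has a $(K,3c)$-pool with $\ln K=7(D_p/c)^{p'}$.
\end{lemma}
\begin{proof}
Let $\tau=c/D_p\leq1$. Let $\gamma=(g,h,G)$ be a standard Gaussian in $\R^m\times\R^m\times\R^{m\times m}$. Put $\Psi(g,h,G)=\tau(gh^\top+G)$, and let $\mu$ be the law of $\Psi(\gamma)$.

Fix a unit matrix $x$. By duality there is a matrix $\phi$ with $\ip\phi x=1$ whose singular value decomposition $\phi=\sum_i\lambda_ia_ib_i^\top$ has $\sum_i\lambda_i^{p'}=1$. As $p'\leq2$, also $\sum_i\lambda_i^2\leq1$. Let $H=\{i:\lambda_i>\tau\}$. With independent uniform signs $\varepsilon_i$, define
\[
\bar a=\sum_{i\in H}\varepsilon_i\sqrt{\lambda_i}\,a_i,\qquad
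\bar b=\sum_{i\in H}\varepsilon_i\sqrt{\lambda_i}\,b_i,\qquad
\bar\phi=\sum_{i\notin H}\lambda_ia_ib_i^\top.
\]
Let $v=(\bar a/\sqrt\tau,\ \bar b/\sqrt\tau,\ \bar\phi/\tau)$, and consider the random functional
\[
\xi=\Psi(\gamma+v)=(\bar a+\sqrt\tau g)(\bar b+\sqrt\tau h)^\top+\bar\phi+\tau G.
\]
Let $\mathcal E$ be the event $\ip v\gamma\leq4|v|$, which fails with probability at most $\exp(-8)$. We define $\nu_x(S)=\Pr[\xi\in S\text{ and }\mathcal E]$, and check the three requirements of a pool.

\emph{Domination.} Since $1\leq p'\leq2$,
\[
|v|^2=2\sum_{i\in H}\frac{\lambda_i}\tau+\sum_{i\notin H}\Big(\frac{\lambda_i}\tau\Big)^2
\leq2\sum_i\Big(\frac{\lambda_i}\tau\Big)^{p'}=2\tau^{-p'}.
\]
Condition on the signs. The density of the shifted Gaussian with respect to the standard one, at the point $\gamma+v$, is $\exp(\ip v\gamma+|v|^2/2)$. On $\mathcal E$ this is at most $\exp(7\tau^{-p'})=K$. Applying $\Psi$ and averaging over the signs gives $\nu_x\leq K\mu$.

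\emph{Upper bound.} Let $\norm u\leq1$ and $u_{ij}=a_i^\top ub_j$. The spectral norm of $u$ is at most $1$, and $|u|\leq D_p$. We expand
\[
\ip\xi u=\ip\phi u+\sum_{\substack{i,j\in H\\ i\neq j}}\varepsilon_i\varepsilon_j\sqrt{\lambda_i\lambda_j}\,u_{ij}
+\sqrt\tau\,g^\top u\bar b+\sqrt\tau\,\bar a^\top uh+\tau g^\top uh+\tau\ip Gu.
\]
The six terms are orthogonal in $L_2$, and we bound their second moments. The first is at most $1$. Each row and column of $(u_{ij})$ has Euclidean norm at most $1$, so the second is at most
\[
2\sum_{i,j}\lambda_i\lambda_ju_{ij}^2\leq\sum_{i,j}(\lambda_i^2+\lambda_j^2)u_{ij}^2\leq2.
\]
The third and fourth are each at most $\tau\sum_{i\in H}\lambda_i\leq\sum_i\lambda_i^2\leq1$. The last two each equal $\tau^2|u|^2\leq c^2$. Hence $\E\ip\xi u^2\leq7c^2$, and $\int|\ip\xi u|\,d\nu_x\leq3c$.

\emph{Lower bound.} The variable $Z=\ip\xi x$ has mean $1$, so $\E Z^2\geq1$. It is a multilinear polynomial of degree at most two in independent signs and standard Gaussians. Bonami's lemma~\cite[Section 9.1]{OD14} therefore gives $\E Z^4\leq81(\E Z^2)^2$. By the Paley--Zygmund inequality, $\Pr[|Z|\geq1/2]\geq(3/4)^2/81=1/144$. Finally, $1/144-\exp(-8)\geq\kappa$.
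\end{proof}

\paragraph{Proof of Theorem~\ref{thm:schatten}.}
The lower bounds were shown above. For the upper bound let $c'=c/(C\log^2n)$, which lies in $[1,D_p]$. By Lemmas~\ref{lem:schattenpool} and~\ref{lem:pool}, the norm embeds with distortion $O(c')$ into an absolute norm of dimension $N$, where
\[
\log N=O\big((D_p/c')^{p'}+\log m\big)=O\big(\log^4n\cdot(D_p/c)^{p'}+\log m\big).
\]
Theorem~\ref{thm:upper} gives a sketch of the stated size. Its approximation is $O(c'\log^2n)$, which is at most $c$ if $C$ is large enough. \qed

\appendix
\section{Deferred Proofs from Section~\ref{sec:tools}}\label{sec:deferred}

We use the message compression theorem of Harsha et al.~\cite{HJMR10}, in the usual way for direct sum results. It states the following. Let $(a,\Pi)$ be finite random variables. There is a public-coin protocol in which Alice, given $a$, sends one message, and Bob outputs a sample from the conditional law of $\Pi$ given $a$. The expected length of the message, over $a$ and the coins, is $O(I(a;\Pi)+1)$.

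\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $R=\lceil10cd\rceil$ and $\Lambda=RL$. Consider the following finite problem. Alice has a pair $a=(a_+,a_-)$ of points in $\{0,\ldots,\Lambda-1\}^d$, and Bob has a point $y$ of the same grid. They are promised that some sign $b$ satisfies
\begin{equation}\label{eq:promise}
c\norm{y-a_b}<\min\{\norm{y-a_{-b}},\Lambda\},
\end{equation}
and Bob must find it. The sign is unique because $c\geq1$. We first solve this problem with $O(s)$ bits.

Fix any distribution over inputs that satisfy the promise. Draw $k=\lfloor n/2\rfloor$ independent pairs $a^1,\ldots,a^k$ from its marginal on Alice's side. Form a data set by adding $2i\Lambda$ to the first coordinate of both points of $a^i$, and include the origin if $n$ is odd. All coordinates are at most $2n\Lambda$, which is at most $\Phi$ if $C_0=20000$.

Let $\Pi$ consist of the sketch of this data set and the public coins. Since the problem is finite, we may assume that the coins take finitely many values. The pairs are independent of each other and of the coins, so $\sum_iI(a^i;\Pi)\leq sn$. Hence some $i$ has $I(a^i;\Pi)\leq3s$.

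Suppose that $(a^i,y)$ satisfies~\eqref{eq:promise}, and translate $y$ in the same way as $a^i$. The data points outside the $i$th pair are then at distance at least $\Lambda$ from it. So the copy of $a^i_b$ is its only $c$-approximate nearest neighbor, and Bob can find $b$ from $\Pi$ and $y$ with probability at least $2/3$.

Now let Alice treat her input as $a^i$, and let Bob sample $\Pi$ by the compression theorem. If the message would exceed $12$ times its expected length, they give up. This protocol uses $O(s)$ bits and errs with probability at most $1/3+1/12=5/12$ under the chosen distribution. The distribution was arbitrary, so by Yao's minimax principle some public-coin protocol with $O(s)$ bits errs with probability at most $5/12$ on every input. A majority vote over a constant number of repetitions lowers the error to $0.005$. Let $t=O(s)$ be the resulting length, padded to be at least $9$.

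It remains to pass to the torus. For $v\in\T$, take its representative in $[0,L)^d$ and let $[v]=\lfloor Rv\rfloor$, rounding each coordinate. Let $A(z,x)$ be Alice's message on $([z+x],[z-x])$, and let $B_j(v)$ be Bob's answer on $[v]$ and message $j$. Outside the promise these values are arbitrary.

With probability at least $1-2d(d+1)/L\geq0.995$, all coordinates of $z$ lie in $[d+1,L-d-1)$. Then none of $z+x$, $z-x$ and $z+bx+e$ wraps around. By~\eqref{eq:normalized}, rounding changes each distance by at most $d\leq R/(10c)$. So $y=[z+bx+e]$ satisfies
\[
\norm{y-[z+bx]}\leq0.6R/c,\qquad\quad\norm{y-[z-bx]}\geq1.4R.
\]
Thus~\eqref{eq:promise} holds with the sign $b$, and the total error is at most $0.01$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
We begin by deleting from each $\nu_x$ the functionals with $|\xi|_\infty>2dW/\kappa$. By~\eqref{eq:pool} for the standard basis vectors and Markov's inequality, this removes mass at most $\kappa/2$. Let $f_x$, with values in $[0,K]$, be the density of what remains with respect to $\mu$. For unit vectors $x$ and $u$ we then have
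\begin{equation}\label{eq:density}
\int_{|\ip\xi x|\geq1/2}f_x\,d\mu\geq\frac\kappa2,\qquad
\int f_x(\xi)|\ip\xi u|\,d\mu\leq W,\qquad
f_x(\xi)|\ip\xi u|\leq\frac{2Kd^2W}\kappa.
\end{equation}

\emph{The absolute norm.} Let $\eta=\kappa/(64W)$, and let $\mathcal N$ be an $\eta$-net of the unit sphere of the norm, of size at most $(3/\eta)^d$. Draw $\xi_1,\ldots,\xi_N$ independently from $\mu$, and define
\[
Ju=(\ip{\xi_i}u)_{i\leq N},\qquad\quad
\anorm v=\max_{x\in\mathcal N}\frac1N\sum_{i=1}^Nf_x(\xi_i)|v_i|.
\]
By Hoeffding's inequality and a union bound, for some $N=(KWd)^{O(1)}$ there is a sample in which $\frac1N\sum_if_x(\xi_i)|\ip{\xi_i}u|$ is within $\kappa/8$ of its mean for all $x,u\in\mathcal N$. Fix such a sample. After dropping the coordinates whose weights are all zero, $\anorm\cdot$ is an absolute norm.

By~\eqref{eq:density}, $\kappa/8\leq\anorm{Ju}\leq2W$ for $u\in\mathcal N$. On the whole unit sphere we therefore have $\anorm{Ju}\leq2W/(1-\eta)\leq4W$, and $\anorm{Ju}\geq\kappa/8-4W\eta=\kappa/16$. After rescaling, $J$ is an embedding with distortion $O(W)$.

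\emph{The embedding into $L_1$.} Start with $f=0$. While some unit vector $x$ has $\int(f_x-f)_+\,d\mu>\kappa/4$, replace $f$ by $\max\{f,f_x\}$. Each step increases $\int f\,d\mu$ by more than $\kappa/4$, and $f\leq K$ throughout. So the process stops after at most $4K/\kappa$ steps.

The final $f$ is at most the sum of the chosen densities. It also has integral at least $\kappa/4$ over $\{\xi:|\ip\xi x|\geq1/2\}$ for every unit vector $x$. By~\eqref{eq:density},
\[
\frac\kappa8\leq\int|\ip\xi x|\,f(\xi)\,d\mu(\xi)\leq\frac{4KW}\kappa .
\]
Hence a multiple of $u\mapsto\ip\cdot u$ is an embedding into $L_1(f\,d\mu)$ with distortion $O(KW)$.
\end{proof}

\end{document}
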